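# Noise covariates lower the risk of undersmoothed greedy forests with occasional random splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection with random forests rests on the belief that an uninformative covariate cannot improve the forest. We examine this belief for honest, fully grown forests in fixed dimension $d$, with at least $n$ trees and subsample size $n^\beta\le s\le n/(\log n)^d$, where $\beta<1$ is a constant. The trees may maximize any criterion that scores two groups of responses, provided that each node is instead split at random with an arbitrarily small fixed probability. For piecewise log-Lipschitz densities we prove that the excess continuous ranked probability score is at most $(s/n)(\log n)^{-(d-1)/2}$, up to powers of $\log\log n$. We prove a matching lower bound for piecewise constant densities, and also for smooth non-degenerate signals with uniform covariates and quantile splitting.

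In these two settings each noise covariate divides the excess risk by about $\sqrt{\log n}$, and the out-of-bag risk detects the gain. Applied to these forests, the stopping test of Velthoen, Cai and Jongbloed at level 5% then rejects a true null hypothesis with probability tending to one, as long as five further candidates remain.

## 1 Introduction

Random forests [3] are a standard tool for prediction, and their quantile versions [10, 2] provide complete forecast distributions. Since a forest on many covariates is hard to interpret, users look for a small subset that predicts equally well. Velthoen, Cai and Jongbloed [12] add covariates one at a time and measure progress by the out-of-bag continuous ranked probability score (CRPS). They stop when a sign test finds no improvement, and they prove that this test has power tending to one. Its level rests on a heuristic: a noise covariate leaves the population risk unchanged and should only make the forest less efficient.

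To decide whether such a procedure stops, we need to know what one extra noise covariate does to the risk of a greedy forest. Existing bounds are too far apart to tell. For honest forests with subsample size $s$, Wager and Athey [13] place the variance between the orders $(s/n)(\log s)^{-d}$ and $s/n$. Their lower bound builds on the potential nearest neighbours of Lin and Jeon [8].

Sharper results concern splits that ignore the responses. Klusowski [7] found the logarithmic exponent $(d-1)/2$ for centred forests, and Arnould, Boyer and Scornet [1] obtained it as an upper bound for median forests. In these models the numbers of cuts along the $d$ axes are multinomial. The variance is governed by the probability that two trees produce cells of the same shape, an idea that we borrow.

That noise covariates can help was shown experimentally by Mentch and Zhou [11], who also warned of the consequences for tests of variable importance. Their theory concerns linear models. Population versions of tree growing with noise covariates are studied in [9, 14].

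In this paper we determine the logarithmic exponent for forests whose splits are optimized on the sample. To our knowledge this has not been done for any such forest. The difficulty is that a greedy split inspects every point of a node, so the data in its descendants are no longer a fresh sample. We show that the sequence of nodes containing a test point nevertheless has many levels at which the axes can be permuted without changing the distribution. The shape of a cell therefore spreads like a random walk in $d-1$ dimensions. This argument does not use the form of the splitting criterion.

The argument does need occasional random splits. The theory in [10, 13, 2] already assumes that each variable is chosen with probability bounded below. We assume in addition that on such occasions the cut point is random.

Section 2 describes the forest and states the results. Section 3 studies the shape of a cell, and Section 4 turns shape into risk. Section 5 discusses what remains open. The appendix treats smooth signals.

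## 2 Forward selection with out-of-bag risk

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, and let $\mu$ be the law of $X$. For $J\subseteq\{1,\dots,d\}$, let $F_J(\cdot|x)$ be the conditional distribution function of $Y$ given $X^J=x^J$. We write $F$ when $J$ is the full set. The population CRPS risk is
$$R(J)=\mathbb E\int\big(I(Y\le z)-F_J(z|X)\big)^2dz .$$
It is non-increasing in $J$.

### 2.1 Intermezzo: the forest

Fix $\varepsilon\in(0,1]$, an integer $m_0\ge1$ and a non-empty set $J$. A tree draws $s=2m$ observations without replacement and divides them at random into $m$ *splitting points* and $m$ *estimation points*. A node is a leaf if it holds at most $m_0$ splitting points. Any other node is split as follows.

* With probability $\varepsilon$ the split is **blind**. A uniformly chosen variable of $J$ is cut at a fraction of its side that is uniform on $[1/4,3/4]$.
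* Otherwise the split is **greedy**. A set of variables is drawn from a law invariant under permutations of $J$; it may always be all of $J$. The candidates are the cuts on these variables halfway between consecutive splitting points. The candidate maximizing a criterion $e$ is chosen, with ties broken uniformly at random.

The criterion $e$ is an arbitrary measurable function of the two resulting groups of responses. The value $-\infty$ marks a candidate as inadmissible. If no candidate is admissible, the split is blind. Examples are the CART criterion and the multi-class quantile criterion of [2, 12], with or without balance constraints.

The *prediction cell* of $x$ is the smallest node that contains $x$ and at least one estimation point. The tree predicts the empirical distribution of the estimation responses in that cell. The forest $\hat F_J$ averages $B$ trees, and its CRPS on new data is $R(J)+\mathcal E(J)$, where
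$$\mathcal E(J)=\iint\big(\hat F_J(z|x)-F_J(z|x)\big)^2dz\,\mu(dx).$$
The out-of-bag risk $\hat R(J)$ is the average CRPS when each observation is predicted by the trees that did not draw it.

With the quantile criterion, this construction differs from that of [12] in two respects. It has blind splits, and it replaces an empty leaf by its nearest non-empty ancestor instead of discarding it.

### 2.2 The stopping test

Start from $\hat J_0=\emptyset$, and obtain $\hat J_j$ from $\hat J_{j-1}$ by adding the variable that minimizes $\hat R$. The statistic of [12] for the hypothesis $R(\hat J_{j-1})=R(\hat J_j)$ is
$$W_j=\sum_{q\notin\hat J_j}I\big(\hat R(\hat J_{j-1}\cup\{q\})>\hat R(\hat J_j\cup\{q\})\big).$$
The $j$th variable is accepted if $W_j$ exceeds the $1-\alpha$ quantile of $\mathrm{Bin}(d-j,1/2)$. Otherwise the procedure stops.

### 2.3 Main results

We always assume the following.

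**(A)** The pair $(X,Y)$ has a density $g$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure. The density of $X$ is bounded away from $0$ and $\infty$. Finitely many axis-parallel hyperplanes divide the cube into *pieces*, and $g(x,y)\le e^{H(y)|x-x'|}g(x',y)$ whenever $x,x'$ lie in the same piece. For some $c>0$,
$$\sup_x\mathbb E\big[Y^2+e^{cH(Y)}\,\big|\,X=x\big]<\infty,\qquad \inf_x\int F(z|x)(1-F(z|x))\,dz>0 .$$

The covariates may be dependent. For the matching lower bound we add one of two conditions.

**(B)** The density is piecewise constant in $x$, that is, $H=0$.

**(C)** There is one piece, $X$ is uniform, and $F(z|x)$ depends only on the variables in a non-empty set $J^*$. The function $F$ is twice continuously differentiable in $(z,x)$, with $\partial_zF>0$. Greedy splits examine all variables, leave at least a fraction $\alpha_0\in(0,1/2)$ of the points in each child, and use the quantile criterion with levels $\tau_1<\dots<\tau_K$. Moreover $\varepsilon\le1/10$. For every $x$ and $j\in J^*$, the derivative $\partial_{x_j}F(z|x)$ is non-zero at one of the $K$ conditional quantiles $z$.

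Condition (B) covers step-function signals and uniform covariates independent of $Y$. Condition (C) covers the linear model with normal errors and uniform covariates. Write $L=\log n$.

**Theorem 2.1.** *Assume (A). There is $\beta=\beta(\varepsilon,d)<1$ such that the following holds if $n^\beta\le s\le nL^{-d}$ and $B\ge n$. For some constant $C$ and every non-empty $J$:*

*(a) With probability tending to one,*
$$\frac sn\,L^{-(|J|-1)}(\log L)^{-C}\le\mathcal E(J)\le\frac sn\,L^{-(|J|-1)/2}(\log L)^{C}.$$

*(b) If (B) holds, or if (C) holds and $J\supseteq J^*$, then with probability tending to one,*
$$\mathcal E(J)\ge\frac sn\,L^{-(|J|-1)/2}(\log L)^{-C}.$$

*(c) $\hat R(J)=R(J)+\mathcal E(J)+O_P(n^{-1/2})$.*

The main content is the upper bound in (a) together with (b). The lower bound in (a) is a version of those in [8, 13], and (c) uses the decomposition into pairs of trees from [4].

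**Theorem 2.2.** *Under the assumptions of Theorem 2.1, the following hold with probability tending to one.*

*(a) Every minimizer of $\hat R$ over the non-empty sets contains more than $d/2$ covariates.*

*(b) Suppose that (B) holds, or that (C) holds and $R(J\cup\{j\})<R(J)$ whenever $j\in J^*\setminus J$. Then $W_j=d-j$ at every step. Hence the procedure of Section 2.2 selects at least $d-\lceil\log_2(1/\alpha)\rceil$ covariates, however few are relevant.*

*Remark 2.1.* For $\alpha=0.05$ at most five covariates are left out. This does not contradict the theorem on power in [12]. It shows that, for these forests, $W_j$ is not approximately binomial under the null hypothesis.

## 3 The shape of a cell

Conditions (A) and (B) pass to $(X^J,Y)$, and so does (C) if $J\supseteq J^*$. In proving Theorem 2.1 we may therefore take $J=\{1,\dots,d\}$. We also take $\beta\ge3/4$.

Put $w=\lceil(\log L)^2\rceil$. The constants $c,C$ may change from line to line, and $n$ is large. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$; an example is $L^Ce^{-cw}$. A statement holds *typically* if it fails with negligible probability.

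### 3.1 Following one point

Let $x$ be uniform on the cube and independent of the tree. Let $A_0\supset A_1\supset\cdots$ be the nodes containing $x$, where we continue splitting beyond the leaf by the same rule. We call this the *true path*. In this section, "points" are splitting points.

The randomization at level $\ell$ is a seed $\xi_\ell$. It consists of a coin (blind or greedy), a blind variable and fraction, a set of candidate variables, and independent tie-breaking marks indexed by variable and rank. Using one seed for all nodes of a level does not change the law of the path of any $x$, so we do this.

The *shape* of a box is the orthogonal projection of its vector of logarithmic side lengths onto the hyperplane of vectors with sum zero. Let $S_\ell$ be the shape of $A_\ell$ and $|A_\ell|$ its volume. Put $T(v)=\min\{\ell:|A_\ell|\le v\}$. Let $\mathcal H_\ell$ be generated by the splitting data, all seeds and $A_0,\dots,A_\ell$. We use two elementary facts.

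**(F1)** Given $\mathcal H_\ell$, the point $x$ is uniform on $A_\ell$. Hence $\mathbb P(|A_{\ell+1}|<e^{-u}|A_\ell|)\le2e^{-u}$. Since level $\ell$ has $2^\ell$ nodes, also $\mathbb P(|A_\ell|<4^{-\ell})\le2^{-\ell}$.

**(F2)** Over $k$ given consecutive levels, every side is multiplied by at most $e^{-ck}$, except with probability $Ce^{-ck}$. This is the Chernoff bound for the number of blind cuts on each variable.

Choose $D=O(L)$ such that typically $|A_D|\le n^{-2}$. We only consider levels up to $3D$. Typically none of them changes a logarithmic side length by more than $w$.

### 3.2 Screening

The *pivots* of a candidate cut are the two points between which it lies. Given integers $M_\ell$, define a *screened path* as follows. At level $\ell$, divide the current node into a regular grid of $M_\ell^d$ boxes, and let $Q_\ell$ be the grid box containing $x$. Discard every candidate on a variable $j$ that has a pivot whose $j$th coordinate lies in the $j$th side of $Q_\ell$. Then proceed as usual.

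**Lemma 3.1.** *Moving $x$ and the points of $Q_\ell$ within $Q_\ell$ does not change the screened split of the node at level $\ell$. The pivots of this split lie outside $Q_\ell$.*

*Proof.* Take a retained candidate on variable $j$, with pivot coordinates $a<b$. The $j$th side of $Q_\ell$ lies to the left of $a$, to the right of $b$, or between them. In the last case $Q_\ell$ contains no points. In each case the candidate survives the move with the same pivots and groups, and hence with the same criterion value and mark. The same holds for the reverse move, so the retained candidates are unchanged. The second claim holds by construction. ∎

By (F1), the true split at level $\ell$ is discarded with conditional probability at most $2/M_\ell$. The *fine path* uses $M_\ell=\lceil e^w\rceil$ at every level. It typically equals the true path.

For a level $t\ge2w^2$, put $t^-=t-2w^2$ and $r=d\lceil30\log w\rceil$. The *coarse path* $(\bar A_\ell)$ for $t$ follows the fine rule at levels $\ell<t^-$ and uses $M_\ell=w^3$ from level $t^-$ on. Define three events.

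* $\mathcal R_t$: the coins at levels $t-r,\dots,t$ are blind, and the blind variables at levels $t-r,\dots,t-1$ run cyclically through $1,\dots,d$. Its probability is $\theta=\varepsilon(\varepsilon/d)^r\ge w^{-C}$.
* $\mathcal C_t$: $\mathcal R_t$ occurs, and on the coarse path $\bar A_t\subseteq Q_\ell$ for all $\ell<t-r$.
* $\mathcal N_t$: on the true path, for $t^-\le\ell<t-r$, the node $A_t$ lies in one box of the $w^3$-grid of $A_\ell$, and screening with that box retains the true split.

**Lemma 3.2.**

*(i) On $\mathcal C_t$, moving $x$ and the points of $\bar A_t$ within $\bar A_t$ changes neither the coarse splits before level $t$ nor the occurrence of $\mathcal C_t$.*

*(ii) On $\mathcal R_t$ we have $\mathbb P(\mathcal N_t^c\mid\mathcal H_{t^-})\le C/w$.*

*(iii) Typically, if $\mathcal R_t\cap\mathcal N_t$ occurs, then $\mathcal C_t$ occurs and the true, fine and coarse paths agree up to level $t$.*

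*Proof.* Part (i) follows from Lemma 3.1, since the last $r$ splits are blind.

On $\mathcal R_t$, the sides of $A_t$ relative to those of $A_\ell$, $\ell<t-r$, are at most $(3/4)^{r/d}\le w^{-8}$. By (F1), the requirement at level $\ell$ fails with probability at most $2w^{-3}+2dw^{3-8}$. Summing over at most $2w^2$ levels gives (ii).

For (iii), it remains to check that $A_t\subseteq Q_\ell$ for $\ell<t^-$. By (F2), the relative sides of $A_t$ in $A_\ell$ are typically at most $e^{-cw^2}$. By (F1), $x$ is typically farther than this from the fine grid of $A_\ell$. ∎

### 3.3 Pure noise

In the *pure noise model* there is an arbitrary number of points with arbitrary fixed responses, and their positions are independent and uniform.

**Proposition 3.3.** *Uniformly over pure noise models and criteria:*

*(a) Typically $\max_{\ell\le D}|S_\ell|\le\sqrt L\,w^C$.*

*(b) For fixed $c_0>0$ and $n^{-2}\le v\le n^{-c_0}$,*
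$$\sup_\sigma\mathbb P\big(|S_{T(v)}-\sigma|\le1\big)\le w^CL^{-(d-1)/2}.$$

*Proof.* We may assume $d\ge2$ and work with the fine path.

*Step 1: moves.* Suppose that the coin at level $t$ is blind. Let $\Gamma$ be the group of pairs $\gamma=(\pi,\pi')$ of permutations of the axes. The *move* $\gamma$ at level $t$ does the following.

1. It permutes by $\pi$ the coordinates, relative to $A_t$, of the points in $A_t\setminus A_{t+1}$, and applies $\pi$ to the blind variable of level $t$. The child $A_{t+1}$ is thereby replaced by a box $A'$ of equal volume.
2. It places $x$ and the points of $A_{t+1}$ in $A'$, with their coordinates relative to $A_{t+1}$ permuted by $\pi'$.
3. It relabels the variables in all later seeds by $\pi'$.

For a fixed box $A_t$ this is a group action. It preserves Lebesgue measure on the positions and the law of the seeds. The criterion sees only groups of responses, so the path from $A'$ is the old path from $A_{t+1}$ with its axes permuted by $\pi'$.

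Call level $t$ *free* if its coin is blind, no earlier pivot lies in $A_t$, and no move at level $t$ changes an earlier split or its pivots. By the group property, a free level remains free after a move at that level. Let $\Phi_{t,\gamma}$ perform the move if $t$ is free, and do nothing otherwise.

The map $\Phi_{t,\gamma}$ preserves the joint law of positions, $x$ and seeds. To see this, partition the event that $t$ is free according to the set of points in $A_t$ and the type, variable, pivots and chosen side of each earlier split. On each part, $A_t$ is a function of the remaining points and the earlier seeds. Given these, the part is a $\Gamma$-invariant set on which the action preserves measure. The same argument applies to the coarse path.

*Step 2: distant levels do not interfere.* Let $\mathcal G_t$ be the event that, for every $\ell<t$, the image of $A_{t+w^2}$ under each move at level $t$ lies in one box of the fine grid of $A_\ell$. If the coin at level $t$ is not blind, we use only the identity.

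This event is typical. Indeed, on the true path the image of $x$ is uniform on $A_t$ given $\mathcal H_t$. At most $d\lceil e^w\rceil$ hyperplanes of each grid cross $A_t$. The image of $A_{t+w^2}$ typically has sides at most $e^{-cw^2}$ relative to $A_t$.

Applying Lemma 3.1 level by level to each moved configuration gives:

(∗) On $\mathcal G_t$, moving $x$ and the points of $A_{t+w^2}$ within $A_{t+w^2}$ does not affect whether $t$ is free.

*Step 3: free levels are frequent.* Call the positive multiples of $3w^2$ *checkpoints*. Fix a checkpoint $t_1$. For a checkpoint $t\ge t_1$, let $\mathcal P_t$ be the event that at each checkpoint $t'\in[t_1,t)$ the event $\mathcal G_{t'}$ occurs and $t'$ is not free. Note that $t'+w^2\le t^-$.

By (∗), in deciding whether these $t'$ are free we may replace $x$ by the centre of $A_{t^-}$. So $\mathcal P_t$ typically coincides with an event $\mathcal P'$ determined by the data, the seeds before level $t^-$, and the true path up to $t^-$. In particular, $\mathcal P'$ is independent of $\mathcal R_t$.

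On $\mathcal C_t$, level $t$ is free for the coarse path. By Lemma 3.2(i) and (∗), the coarse moves leave $\mathcal P_t\cap\mathcal C_t$ invariant. Let $\mathcal A$ be the event that the fine and coarse splits agree before level $t$. If a configuration lies in $\mathcal C_t$ and all its coarse moves lie in $\mathcal A$, then $t$ is free for the fine path. Since coarse moves preserve measure,
$$\mathbb P(\mathcal P_t,\ t\text{ free})\ge\mathbb P(\mathcal P_t\cap\mathcal C_t)-|\Gamma|\,\mathbb P(\mathcal P_t\cap\mathcal C_t\cap\mathcal A^c).$$
By Lemma 3.2, the right side is, up to a negligible error, at least
$$\mathbb P(\mathcal P'\cap\mathcal R_t)-(1+|\Gamma|)\,\mathbb P(\mathcal P'\cap\mathcal R_t\cap\mathcal N_t^c)\ge\tfrac\theta2\,\mathbb P(\mathcal P').$$
Thus $\mathbb P(\mathcal P_{t+3w^2})\le(1-\theta/2)\mathbb P(\mathcal P_t)$, up to a negligible error. Iterate $\lceil w/\theta\rceil$ times and take a union bound over $t_1$. Typically, every stretch of $w^C$ levels contains a free checkpoint.

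*Step 4: independent permutations.* Let the *record* consist of the first $D$ increments of the vector of logarithmic sides, together with the set of free checkpoints below $D$. Suppose that all these checkpoints satisfy $\mathcal G$. We claim that a move at a free checkpoint $t$ does not change the set of free checkpoints.

For earlier checkpoints this is (∗), and for $t$ itself it is the group property. For a later checkpoint $t'$, consider separately the requirements on levels before $t$ and on levels in $[t,t')$. The former hold both before and after the move by Lemma 3.1, because $A_{t'}$ and its image each lie in one grid box at every such level. The latter are unaffected by a permutation of the axes. This proves the claim.

So $\Phi_{t,\gamma}$ typically acts on the record in a simple way. If $t$ is free, it permutes the increment at $t$ by $\pi$ and all later increments by $\pi'$. This operation on records therefore changes their law by a negligible amount in total variation. By the triangle inequality, so does any composition of at most $D$ such operations.

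Apply one operation at each checkpoint, with independent uniform elements of $\Gamma$. Given the original record, the increments at the free checkpoints and the stretches following them are then permuted by independent uniform permutations. It suffices to prove (a) and (b) for this randomized record.

*Step 5: conclusion.* A uniformly permuted vector has mean zero after projection onto the hyperplane. By Step 3, given a typical record, $S_\ell$ is a vector of length at most $w^C$ plus at most $2D$ independent centred vectors of length at most $w^C$. Hoeffding's inequality and a union bound over $\ell$ give (a).

Permutations do not change volumes, so they do not change $T(v)$. Typically $c_0L/w\le T(v)\le D$, so at least $k=L/w^C$ free checkpoints precede $T(v)$. Each contributes an increment along a uniformly chosen axis, of a fixed size $\Delta\in[\log\frac43,\log4]$. For $\zeta$ in the hyperplane with $|\zeta|\le1$,
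$$\Big|\frac1d\sum_je^{i\Delta\zeta_j}\Big|^2=\frac1{d^2}\sum_{j,j'}\cos\big(\Delta(\zeta_j-\zeta_{j'})\big)\le e^{-c|\zeta|^2}.$$
Esseen's inequality [6] states that a random vector $S$ in $\mathbb R^{d-1}$ satisfies
$$\sup_\sigma\mathbb P(|S-\sigma|\le1)\le C\int_{|\zeta|\le1}\big|\mathbb Ee^{i\langle\zeta,S\rangle}\big|\,d\zeta .$$
Applied conditionally on the record, it gives the bound $Ck^{-(d-1)/2}$. This proves (b). ∎

*Remark 3.1.* Delocalizing the end of a dependent path by resampling many local patterns has a precedent in the study of self-avoiding walks [5]. Here the additional task is to make the modifications invisible to all earlier optimizations.

### 3.4 From noise to signal

We return to (A). We must remove the assumption of pure noise, and we must allow the centre $\sigma$ in Proposition 3.3(b) to depend on $x$.

Let $N(A)$ be the number of points in a node $A$, and let $h(A)$ be its longest side. Under (B) we may instead put $h=0$, and under (C) we may use the longest side among the variables of $J^*$. Call $A$ *plain* if it lies in one piece and $N(A)h(A)^2\le e^{-4w}$. Descendants of plain nodes are plain. Let $T_0$ be the first plain level.

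Typically, for some $c>0$,
$$|A_{T_0}|\ge n^c/m. \tag{3.1}$$
Indeed, put $\ell_1=\lfloor L/10\rfloor$. By (F1) and (F2), there is $c_1=c_1(\varepsilon,d)\in(0,1/2]$ such that, except with probability $Cn^{-c_1}$,
$$|A_{\ell_1}|\ge n^{-1/7},\quad\text{all sides of }A_{\ell_1}\text{ are at most }n^{-c_1},\quad A_{\ell_1}\text{ lies in one piece}. \tag{3.2}$$
Every box that contains $x$ and has volume at most $n^{c_1}/m$ lies in one of $CL^d$ boxes centred at $x$, with dyadic sides and volume at most $Cn^{c_1}/m$. By Bernstein's inequality, typically each of these holds at most $Cn^{c_1}$ points. So the node at level $T(n^{c_1}/m)$ is typically plain. Its volume is typically at least $e^{-w}n^{c_1}/m$, which gives (3.1).

**Proposition 3.4.** *Assume (A).*

*(a) Typically $|S_\ell-S_{T_0}|\le\sqrt L\,w^C$ for all $T_0\le\ell\le D$.*

*(b) For $v=e^w/m$, uniformly over measurable functions $\sigma$,*
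$$\mathbb P\big(|S_{T(v)}-\sigma(x)|\le1\big)\le w^CL^{-(d-1)/2}.$$

*Proof.* Condition on the splitting responses. We may assume $\max_iH(Y_i)\le e^w$, which is typical. The positions are independent, with laws $\mu_i$. For a plain box $A$, the product of the laws $\mu_i(\cdot\,|A)$ over its points is within total variation $Ce^{-w}$ of the uniform product law. This holds because each factor has squared Hellinger distance at most $Ce^{2w}h(A)^2$ from the uniform law.

Let $\mathcal K_t$ be the following event. The coins at levels $t,\dots,t+2d-1$ are blind and each variable in turn is cut twice, with $x$ to the right of the first cut and to the left of the second.

Given the data, the seeds before $t^-$ and the true path up to $t^-$, the event $\mathcal R_t\cap\mathcal N_t\cap\mathcal K_t$ has probability at least $c\theta$. Indeed, the required seeds have probability at least $c\theta$. Given the seeds, the required sides have probability at least $4^{-2d}$, and $\mathcal N_t$ fails with probability $O(1/w)$.

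This event is decided by level $t+2d$. So it typically occurs at one of the first $\lceil w/\theta\rceil$ checkpoints $t$ with $t^-\ge T_0$. Let $\mathcal I_t$ be the event that $t$ is one of these checkpoints, with $T_0$ computed on the fine path. Then
$$\sum_t\mathbb P(\mathcal I_t)\le w^C. \tag{3.3}$$

Fix $t$. Consider the path that is coarse up to level $t$ and follows the unscreened rule afterwards. By Lemma 3.2(iii), typically there is a $t$ for which this path equals the true path and satisfies $\mathcal I_t\cap\mathcal C_t\cap\mathcal K_t$.

On $\mathcal I_t\cap\mathcal C_t$, condition on $x$, the seeds and coarse splits before level $t$, the set of points in $\bar A_t$, and the positions of all other points. These data determine $\bar A_t$. By Lemma 3.2(i), they put no constraint on the positions inside $\bar A_t$. Those positions are therefore independent with laws $\mu_i(\cdot\,|\bar A_t)$. At a cost of $Ce^{-w}$ we may take them to be uniform.

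On $\mathcal K_t$, let $A'$ be the node at level $t+2d$. Let $\lambda$ be its vector of side lengths relative to $\bar A_t$, and let $u$ be the relative position of $x$ in $A'$. Each relative side of $A'$ has the form $[U,\,U+(1-U)U']$, with independent blind fractions $U,U'$. Hence, although $x$ is fixed, the law of $(\lambda,u)$ restricted to $\mathcal K_t$ has density at most $16^d$.

The law of the set of points falling in $A'$ depends only on $\lambda$, and these points are uniform in $A'$. It follows that the joint law of $\lambda$ and the rescaled path from $A'$ is at most a constant times a mixture of pure noise models, with mixing over $\lambda$ and the set of points.

We now apply Proposition 3.3 to each component. For (a), note that typically all shapes between levels $T_0$ and $t+2d$ are within $w^C$ of each other. For (b), the function value $\sigma(x)$ and the shape and volume of $A'$ are constant in each component. By (3.1) we may restrict to components with $v/|A'|\le n^{-c}$. Summing over $t$ with (3.3) proves both claims. ∎

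**Lemma 3.5.** *Under (B) or (C) there is a deterministic vector $\sigma_n$ such that typically $|S_{T_0}-\sigma_n|\le\sqrt L\,w^C$.*

*Proof.* Under (B), the node $A_{w^2}$ typically lies in one piece, by (F2). Then $T_0\le w^2$ and typically $|S_{T_0}|\le w^3$, so we may take $\sigma_n=0$. Case (C) is proved in the appendix. ∎

## 4 From shape to risk

### 4.1 The forest kernel

**Lemma 4.1.** *For $v\ge1/m$, the prediction cell of $x$ has volume larger than $v$ with probability at most $C/(mv)+CL^de^{-cmv}$.*

*Proof.* On this event, either the leaf has volume larger than $v$, or some node $A_\ell$ of volume larger than $v$ has a child $A_{\ell+1}$ without estimation points.

In the first case, the leaf contains one of $CL^d$ boxes with a corner at $x$, dyadic sides and volume at least $4^{-d}v$. Each such box holds at most $m_0$ splitting points with probability at most $Ce^{-cmv}$.

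For the second case, let $\lambda$ run over the volume fractions of the two children. Given $\mathcal H_\ell$, the child containing $x$ is empty with probability at most
$$\sum_\lambda\lambda e^{-cm\lambda|A_\ell|}\le\frac C{m|A_\ell|}.$$
A blind cut multiplies the volume by at most $3/4$. So the expected number of levels with volume in $((4/3)^kv,(4/3)^{k+1}v]$ is at most $1/\varepsilon$. Summing over $k\ge0$ completes the proof. ∎

Since $\mu$ has a bounded density, all our probability bounds also hold for $x\sim\mu$, up to constants.

Let $a_i(x)$ be the weight that a tree gives to estimation point $i$. The weights sum to one. Put $\eta_i=I(Y_i\le\cdot)-F(\cdot|X_i)\in L^2(dz)$, with norm $|\eta_i|$. By (A),
$$\mathbb E[\eta_i|X_i]=0,\qquad\mathbb E[|\eta_i|^2\,|X_i]\ge c,\qquad\mathbb E[|\eta_i|^4\,|X_i]\le C.$$
Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu\otimes dz)$. For an estimation point labelled 1, define
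$$\kappa(x,x')=m\,\mathbb E[a_1(x)\mid X_1=x'].$$
Then $0\le\kappa\le m$ and $\int\kappa(x,x')\mu(dx')=1$.

**Lemma 4.2.** *Let $G(x)=n^{-1}\sum_{i\le n}\kappa(x,X_i)\eta_i$. Then*
$$\mathbb E\|\hat F-F-G\|^2\le C\big((s/n)^2+n^{-c_1}+B^{-1}\big).$$

*Proof.* Replacing the forest by its expectation over subsamples and seeds costs $C/B$. The error of one tree is
$$\sum_ia_i(x)\eta_i+\sum_ia_i(x)\big(F(\cdot|X_i)-F(\cdot|x)\big).$$

By (A), the squared $L^2(dz)$ distance between $F(\cdot|x')$ and $F(\cdot|x)$ is bounded. Within a piece it is at most $C|x-x'|$: the supremum distance is $O(|x-x'|)$ and the $L^1$ distance is bounded. By (3.2) and Lemma 4.1, except with probability $Cn^{-c_1}$, the prediction cell lies in one piece and has sides at most $n^{-c_1}$. So the second sum contributes at most $Cn^{-c_1}$.

The first sum has mean zero and bounded second moment. Its average over subsamples and seeds is a U-statistic of order $s$. The weights do not depend on the estimation responses, so the Hájek projection of this U-statistic is $G$. In the Hoeffding decomposition, averaging multiplies the variance of order $k$ by $\binom sk/\binom nk\le(s/n)^k$. As in [13], the terms of order at least two therefore contribute at most $C(s/n)^2$. ∎

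Take $\beta=\max(3/4,\,1-c_1/2)$, with $c_1$ valid in all dimensions up to $d$. The bound of Lemma 4.2 is then $O((s/n)L^{-d})$. It suffices to prove Theorem 2.1(a) and (b) with $\|G\|^2$ in place of $\mathcal E$.

### 4.2 The upper bound

We have $\mathbb E\|G\|^2\le Cn^{-1}\iint\kappa^2\,d\mu\,d\mu$. Put $v=e^w/m$ and
$$U_0=\Big\{y\in[-1,1]^d:\prod_j|y_j|\le e^{-w}/m\Big\}.$$
The volume of $U_0$ is at most $CL^{d-1}e^{-w}/m$.

Suppose that $x'\in A_{T(v)}$ and $x'-x\notin U_0$. The $j$th side of $A_{T(v)}$ is at least $|x'_j-x_j|$, while its volume is at most $e^{2w}\prod_j|x'_j-x_j|$. So $S_{T(v)}$ lies within $2w$ of a vector determined by $x'-x$. Define
$$p(x)=\sup_\sigma\mathbb P\big(|S_{T(v)}-\sigma|\le2w+1\,\big|\,x\big),$$
with $\sigma$ in a countable dense set. Choose a measurable near-maximizer and cover the ball by unit balls. Proposition 3.4(b) gives $\int p\,d\mu\le w^CL^{-(d-1)/2}$.

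Write $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ is the contribution of the event that the prediction cell has volume at most $v$. On that event the cell lies in $A_{T(v)}$. Thus $\kappa_1(x,x')\le m\,p(x)$ when $x'-x\notin U_0$. By Lemma 4.1, $\iint\kappa_2\,d\mu\,d\mu$ is negligible. Integrating
$$\kappa^2\le m\,p(x)\,\kappa+m^2I(x'-x\in U_0)+m\kappa_2$$
gives $\mathbb E\|G\|^2\le(m/n)\,w^CL^{-(d-1)/2}$. Markov's inequality proves the upper bound in Theorem 2.1(a).

### 4.3 The lower bounds

Now put $v=w/m$. By Lemma 4.1, the prediction cell has volume at most $v$ with probability tending to one. It then lies in $x+U$, where
$$U=\Big\{y\in[-1,1]^d:\prod_j|y_j|\le v\Big\},\qquad|U|\le CwL^{d-1}/m. \tag{4.1}$$

Under (B) or (C) a smaller set suffices. With probability tending to one, the level of the prediction cell lies between $T_0$ and $D$. This follows from (3.1), and from the fact that a node of volume at most $n^{-2}$ contains an estimation point with probability $O(1/n)$. By Proposition 3.4(a) and Lemma 3.5, the shape of the cell is then typically within $\sqrt L\,w^C$ of $\sigma_n$.

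In this case let $U$ be the union of the boxes $\prod_j[-h_j,h_j]$ that have such a shape and satisfy $\prod_jh_j\le v$. Each is contained in a box of the same shape with $\prod_jh_j=v$. Taking a net of mesh one in the $(d-1)$-dimensional ball of shapes gives
$$|U|\le w^CL^{(d-1)/2}/m. \tag{4.2}$$

In both cases the prediction cell lies in $x+U$ with probability tending to one. Therefore
$$\iint\kappa(x,x')I(x'-x\in U)\,\mu(dx')\mu(dx)\to1. \tag{4.3}$$
We test $G$ against $\Psi(x)=\sum_iI(X_i-x\in U)\eta_i$, which satisfies $\mathbb E\|\Psi\|^2\le Cn|U|$. Put
$$k(x',x'')=\int\kappa(x,x')I(x''-x\in U)\,\mu(dx).$$
Then $0\le k\le Cm|U|$ and $\iint k\,d\mu\,d\mu\le C|U|$. Moreover,
$$\langle G,\Psi\rangle=\frac1n\sum_ik(X_i,X_i)|\eta_i|^2+\frac1n\sum_{i\ne l}k(X_i,X_l)\int\eta_i\eta_l\,dz .$$
By (4.3) the first term has mean at least $c$, and its variance is at most $C(m|U|)^2/n\to0$. The second term is a degenerate U-statistic with second moment at most $C\iint k^2\,d\mu\,d\mu\le Cm|U|^2\to0$.

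So with probability tending to one, $\langle G,\Psi\rangle\ge c$ and $\|\Psi\|^2\le wn|U|$. The Cauchy–Schwarz inequality gives
$$\|G\|^2\ge\frac c{wn|U|}.$$
Inserting (4.1) and (4.2) completes the proof of Theorem 2.1(a) and (b). ∎

### 4.4 Estimation of the risk

*Proof of Theorem 2.1(c).* First let the forest be infinite. Take two independently drawn trees, with predictions $F^{(1)},F^{(2)}$. Let $O$ be the set of observations drawn by neither, and put
$$f(x,y)=\int\big(I(y\le z)-F^{(1)}(z|x)\big)\big(I(y\le z)-F^{(2)}(z|x)\big)\,dz .$$
Let $\mathbb E_*$ average over the two subsamples and their seeds. Let $Pf$ be the mean of $f$ on a new observation. Expanding the squares gives
$$\hat R=\mathbb E_*\Big[\frac1{n(1-s/n)^2}\sum_{i\in O}f(X_i,Y_i)\Big],\qquad R+\mathcal E=\mathbb E_*[Pf].$$
Given the two subsamples, their data and their seeds, the summands are independent with mean $Pf$. Honesty and (A) give $\mathbb E[Pf^2]\le C$. The hypergeometric variable $|O|$ has mean $n(1-s/n)^2$ and variance at most $n$. Jensen's inequality and the Cauchy–Schwarz inequality now yield $\mathbb E|\hat R-R-\mathcal E|\le Cn^{-1/2}$.

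For finite $B\ge n$, with probability tending to one every observation is out of bag for at least $B/2$ trees. The forest and each out-of-bag forest then differ from their infinite versions by $O(1/B)$ in mean square. This changes $\hat R$ and $\mathcal E$ by $O_P(B^{-1/2})$. ∎

### 4.5 Failing to stop

*Proof of Theorem 2.2.* Since $s\ge n^{3/4}$, the error in Theorem 2.1(c) is of smaller order than all bounds in Theorem 2.1(a) and (b). There are finitely many sets $J$, and $R$ is non-increasing.

If $|J|\le d/2$, then $|J|-1<(d-1)/2$. By Theorem 2.1(a), the full set then has smaller out-of-bag risk than $J$, with probability tending to one. This proves (a).

In the same way, Theorem 2.1(b) gives
$$\hat R(J')<\hat R(J)\quad\text{for all }J\subsetneq J', \tag{4.4}$$
where $J$ is any non-empty set under (B), and any set containing $J^*$ under (C). Under (B) this gives $W_j=d-j$ at every step.

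Under (C), adding a variable outside $J^*$ does not change $R$, while by assumption adding a variable of $J^*$ strictly decreases it. Since $\hat R(J)\to R(J)$ in probability, the first $|J^*|$ steps select $J^*$ and have $W_j=d-j$. At later steps (4.4) applies.

Finally, $d-j$ exceeds the $1-\alpha$ quantile of $\mathrm{Bin}(d-j,1/2)$ exactly when $2^{-(d-j)}\le\alpha$. ∎

## 5 Summary and discussion

For the forests of Section 2.1, once a node no longer carries signal, the shapes of its descendants diffuse, whatever criterion is maximized. Two trees then produce comparable cells with probability about $(\log n)^{-(d-1)/2}$. A noise covariate gives the trees one more direction in which to differ. When variance dominates bias, this lowers the risk by much more than the sampling error of the out-of-bag estimate.

A comparison of nested forests thus measures the dimension of the model as well as the information in a covariate. This supports the proposal of [11] to replace a covariate by a random substitute instead of deleting it.

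Three extensions are not proved here. The first is $\varepsilon=0$: our proof uses blind cuts to separate a node from the faces created by earlier optimizations. The second is subsampling with $s$ proportional to $n$, where Lemma 4.2 is too weak. The third is the exact exponent under (A) alone, where our bounds on it differ by a factor of two.

The results are asymptotic, and the gain is logarithmic. They do not conflict with the small numbers of false positives in the simulations of [12], which use $n\le2500$ and $s=n/2$.

## A Smooth signals

Here we prove Lemma 3.5 under (C). Write $h_j$ for the sides of a node, $h=\max_{j\in J^*}h_j$, and $N$ for its number of splitting points.

The quantile criterion assigns the label $Z_i=\sum_kI(Y_i\le\hat q_k)$, where $\hat q_k$ are the empirical quantiles in the node. Let $\bar e_1,\bar e_2$ be the averages of $(I(Z_i=k))_{k=1}^K$ in the two children, and let $N_1,N_2$ be their sizes. Maximizing the criterion is the same as maximizing the score
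$$\sqrt{N_1N_2/N}\;|\bar e_1-\bar e_2| .$$

By the relative Vapnik–Chervonenkis inequality, typically the following holds for all boxes $A$ and all $z\le\infty$. The number of splitting points with $X_i\in A$ and $Y_i\le z$ differs from its mean by at most $C(\sqrt{m|A|L}+L)$. We work on this event.

Let $t_1=w^2$. Typically $h\le e^{-w}$ at this level, and all logarithmic sides are $O(w^3)$. Let $t_2$ be the first level with $m|A_\ell|h^2<e^w$. By the count bound and (F2), typically $t_1<t_2\le T_0\le t_2+w^2$. It therefore suffices to locate $S_{t_2}$.

*Greedy cuts between $t_1$ and $t_2$.* At these levels $\sqrt{L/N}\le he^{-w/3}$. Since $\partial_zF>0$, each $\hat q_k$ is within $O(h)$ of the corresponding conditional quantile at $x$.

Let $\rho_j(x)$ be the norm of the derivative in $x_j$ of the vector of label probabilities, with the thresholds held fixed at those quantiles. This vector is an invertible linear image of the values of $F$ at the thresholds. By (C) and compactness, $c\le\rho_j\le C$ for $j\in J^*$, while $\rho_j=0$ otherwise. Taylor's formula shows that an admissible cut at fraction $\lambda$ of side $j$ has score
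$$\sqrt N\,h\Big(\sqrt{\lambda(1-\lambda)}\;\frac{\rho_j(x)h_j}{2h}+O(e^{-w/3})\Big).$$
Consequently each greedy cut satisfies
$$j\in J^*,\qquad h_j\ge ch,\qquad\lambda=\tfrac12+O(e^{-w/6}). \tag{A.1}$$

*The signal sides stay balanced.* Recall that $\varepsilon\le1/10$. By the Chernoff bound, typically every stretch of $k$ levels in $[t_1,t_2)$ has at least $4k/5-w$ greedy cuts, and at most $k/(5d)+w$ blind cuts on each variable.

Some variable receives at least $(4k/5-w)/d$ of the greedy cuts, and its side is at least $ch$ just before the last of them. So over the stretch, $h$ is multiplied by at most $C\cdot0.51^{(4k/5-w)/d}$. A side that receives only blind cuts is multiplied by at least $4^{-k/(5d)-w}$. Since $0.51^4<1/4$, the ratio of such a side to $h$ is multiplied by at least $e^{-Cw}$.

Apply this to the stretch since the last greedy cut on $j$, or since $t_1$ if there was none. At level $t_2$ we obtain
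$$\log h_j=\log h+O(w^3)\qquad\text{for all }j\in J^*. \tag{A.2}$$

*Location of the shape.* Let $V_\ell$ be the vector with first entry $-\sum_{j\in J^*}\log h_j$ and remaining entries $-\log h_j$, $j\notin J^*$. Between $t_1$ and $t_2$ its increments are bounded. By (F1) and (A.1), their conditional mean given the data, the earlier seeds and the path so far is $b+O(e^{-w/6})$. Here $b$ is a fixed non-negative vector with first entry $b_0>0$. Azuma's inequality shows that typically
$$V_\ell=\ell\,b+O(\sqrt L\,w),\qquad t_1\le\ell\le t_2 .$$

At level $t_2$ we have $\log(m|A_{t_2}|h^2)=O(w)$. Together with (A.2), this gives
$$t_2\Big(\sum_ib_i+\frac{2b_0}{|J^*|}\Big)=\log m+O(\sqrt L\,w).$$
So $t_2$, and hence $V_{t_2}$, is deterministic up to $O(\sqrt L\,w)$. By (A.2), the same holds for every logarithmic side of $A_{t_2}$. This proves Lemma 3.5 under (C). ∎
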